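\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lwce}{lwce}
\DeclareMathOperator{\hi}{high}
\DeclareMathOperator{\lo}{low}
\DeclareMathOperator{\pass}{pass}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spa}{span}

\title{Worst-Case Completion of Tensors\\
for Arbitrary Hyperellipsoids and Quantities of Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Shao recently expressed the locally optimal completion of a tensor from inaccurate entries as a regularizer whose parameter solves a sextic equation.
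Their theorem requires full recovery, an approximability model, a spherical uncertainty set, and orthonormal observations.
In this article, all four requirements are removed.
We prove an exact formula for the local worst-case error of any estimate over the reals, where the S-procedure only gives an upper bound.
The formula uses two regularization parameters instead of one, and it reads the usual dual function between its two largest poles.
The Chebyshev center is its unique minimizer.
We construct this center to any relative accuracy from a number of eigenvalue and single-ellipsoid problems that does not depend on the dimension.
In the original situation, one eigenvector is enough.
This leads to an exact convex program for unions of ANOVA spaces and to a sextic equation for weighted errors.
\end{abstract}

\section{Introduction}

This article is concerned with the optimal completion of a tensor $X \in \bR^{n_1 \times \cdots \times n_d}$ whose high-order ANOVA terms are small and which is observed through inaccurate entries
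$$
y_{\mathbf{i}} = X[\mathbf{i}] + e_{\mathbf{i}}, \qquad \mathbf{i} \in \mathcal{O}.
$$
Following \citet{FS}, we treat this task as a problem of Optimal Recovery.
The tensor becomes an element $f$ of a real Hilbert space $F$ of finite dimension $N \ge 2$.
It satisfies $\|Tf\| \le 1$ and is observed as $y = \La f + e \in \bR^m$ with $\|Ue\| \le 1$.
The aim is to estimate $\Gamma f$, where $\Gamma \ne 0$ maps $F$ into a Hilbert space $G$.
The maps $\Gamma,T,U,\La$ are linear, and we assume throughout that $\ker(T) \cap \ker(U\La) = \{0\}$.
The objects consistent with the model and the data then form the compact set
$$
K := \{ f \in F : q_0(f) \le 1, \; q_1(f) \le 1 \},
\qquad q_0(f) := \|Tf\|^2, \quad q_1(f) := \|U(y-\La f)\|^2,
$$
which is supposed nonempty.
An estimate $g \in G$ has local worst-case error
$$
\lwce_y(g) := \max_{f \in K} \|\Gamma f - g\|.
$$
A locally optimal recovery map returns the minimizer $g^\sharp$ of this error, i.e., the Chebyshev center of $\Gamma(K)$.
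We write $R := \lwce_y(g^\sharp)$ for the Chebyshev radius.
Since $\lwce_y(g)^2 - \|g\|^2$ is convex in $g$, the center is unique and
\begin{equation}\label{Strong}
\|g - g^\sharp\|^2 \le \lwce_y(g)^2 - R^2 \qquad \mbox{for all } g \in G.
\end{equation}

Theorem 7 of \citep{FS} obtains $g^\sharp$ from one eigenvalue and one sextic equation under the four assumptions
\begin{equation}\label{Four}
\Gamma = \Id, \qquad T = \eps^{-1} P_{V^\perp}, \qquad U = \eta^{-1} \Id, \qquad \La\La^* = \Id,
\end{equation}
where $V$ is a subspace of $F$.
For tensors, they respectively exclude an interest in only some of the entries, unequal weights on the ANOVA terms, unequal or correlated noise, and entries observed unequally often.
Without them, as that article points out, the S-procedure only bounds $\lwce_y(g)$ from above.
The determination of $g^\sharp$ for $\Gamma \ne \Id$ is Question 3 in \citep[Section~5]{FL24}.

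Our main result, Theorem~\ref{ThmMain}, is an exact formula for $\lwce_y(g)$ that needs none of the assumptions \eqref{Four} and no genericity condition.
Theorem~\ref{ThmAlgo} constructs its minimizer $g^\sharp$ to any relative accuracy, with a number of subproblems independent of $N$ and $m$.
In this generality, we do not obtain $g^\sharp$ in closed form, and it need not come from a regularizer.
With more structure, the answer becomes more explicit.
Theorem~\ref{ThmOne} gives an exact convex program for unions of approximability sets, and also for $T = \eps^{-1}\Id$ with arbitrary observations.
Theorem~\ref{ThmSextic} extends the sextic equation to a family of weighted errors.

The article is organized as follows.
Section~\ref{SecEll} studies the points of one ellipsoid that are far from a given estimate.
Section~\ref{SecGen} reviews earlier work, proves the exact formula, and turns to computations.
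Section~\ref{SecOne} treats the situations where a single eigenvector suffices.
Section~\ref{SecEx} contains two small examples.

\section{The Regularization Ellipsoids}\label{SecEll}

In this section, $y$ and $g$ are fixed and we write $\psi(f) := \|\Gamma f - g\|^2$.

\subsection{Three levels of the dual function}

For $\sigma \in (0,1)$, we set
$$
q_\sigma := (1-\sigma) q_0 + \sigma q_1,
\qquad
A_\sigma := (1-\sigma) T^*T + \sigma \La^* U^* U \La \succ 0.
$$
The minimizer $f^\sigma$ of $q_\sigma$ is the usual regularizer.
It is the center of the ellipsoid $E_\sigma := \{ q_\sigma \le 1\}$, which contains $K$.
We introduce the generalized eigenpairs
$$
\Gamma^*\Gamma h_i = \la_i A_\sigma h_i, \qquad \langle A_\sigma h_i, h_j \rangle = \delta_{i,j}, \qquad \la_1 \ge \cdots \ge \la_N \ge 0,
$$
which depend on neither $y$ nor $g$, together with
$$
r := \sqrt{1 - q_\sigma(f^\sigma)}, \qquad d_\sigma := \Gamma^*(\Gamma f^\sigma - g), \qquad b_i := \langle d_\sigma, h_i \rangle .
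$$
The dependence on $\sigma$ is displayed only when needed.
In the coordinates $f = f^\sigma + \sum_i x_i h_i$, one has
$$
1 - q_\sigma(f) = r^2 - \sum_i x_i^2,
\qquad
\psi(f) = \psi(f^\sigma) + \sum_i (2 b_i x_i + \la_i x_i^2).
$$
The dual function is defined, for $\mu$ different from the $\la_i$, by
$$
\varphi_\sigma(\mu) := \psi(f^\sigma) + \mu r^2 + \big\langle (\mu A_\sigma - \Gamma^*\Gamma)^{-1} d_\sigma, d_\sigma \big\rangle
= \psi(f^\sigma) + \mu r^2 + \sum_i \frac{b_i^2}{\mu - \la_i}.
$$
Completing the squares gives
\begin{equation}\label{Square}
\psi(f) + \mu (1 - q_\sigma(f)) = \varphi_\sigma(\mu) - \sum_i (\mu - \la_i) \Big( x_i - \frac{b_i}{\mu - \la_i} \Big)^2 .
\end{equation}
With $\xi(\mu) := b_1/(\mu - \la_1)$, it follows that
\begin{equation}\label{Key}
\psi(f) \le \varphi_\sigma(\mu) + (\la_1 - \mu) \big( x_1(f) - \xi(\mu) \big)^2
\qquad \mbox{for } f \in E_\sigma, \ \mu > \la_2, \ \mu \ne \la_1 .
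\end{equation}

We shall use the S-lemma (see \citep{PT}) in the following form: the maximum over $E_\sigma$ of any quadratic function $p$ equals $\inf_{\mu \ge 0} \sup_{f \in F} [ p(f) + \mu(1 - q_\sigma(f)) ]$.
When $E_\sigma$ is a single point, this is seen by letting $\mu \to \infty$.
In particular,
$$
\hi(\sigma) := \inf_{\mu > \la_1} \varphi_\sigma(\mu) = \max_{f \in E_\sigma} \psi(f).
$$
The S-procedure only uses the range $\mu > \la_1$, but we also need the range $(\la_2,\la_1)$.
There, the derivative $\varphi_\sigma'(\mu) = r^2 - \sum_i b_i^2/(\mu-\la_i)^2$ is concave, so
$$
I_\sigma := \{ \mu \in (\la_2,\la_1) : \varphi_\sigma'(\mu) > 0 \}
$$
is an open interval, possibly empty.
When it is nonempty, we define
$$
\pass(\sigma) := \inf_{\mu \in I_\sigma} \varphi_\sigma(\mu),
\qquad
\lo(\sigma) := \sup_{\mu \in I_\sigma} \varphi_\sigma(\mu).
$$
The three levels are thus values of $\varphi_\sigma$ at roots of the scalar equation $\varphi_\sigma' = 0$, or limits at the ends of the relevant ranges.
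The names refer to the typical picture, in which $\psi$ has a high summit and a low summit on $E_\sigma$, with a pass between them.
The link between the range $(\la_2,\la_1)$ and the low summit is due to \citet{Mar}.

\subsection{Connecting far points}

We repeatedly use an elementary fact:
a compact set is connected if it maps continuously onto a connected set with connected fibers.

\begin{lem}\label{LemConn}
Let $\sigma \in (0,1)$, $\nu \ge 0$, $\rho \in \bR$, and $H := \spa\{h_1,h_2\}$.
Let $Z \subseteq F$ be a compact connected set on which
$$
q_\sigma \le 1+\nu \qquad \mbox{and} \qquad \psi + \la_2 (1 + \nu - q_\sigma) \ge \rho .
$$
Then the points of $Z$ where $\psi \ge \rho$ all lie in one connected subset of
$$
\{ f \in Z + H : q_\sigma(f) \le 1+\nu, \; \psi(f) \ge \rho \}.
$$
\end{lem}

\begin{proof}
Equip the plane $H$ with the inner product $\langle A_\sigma \cdot,\cdot \rangle$.
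For $z \in Z$, the set $\{ h \in H : q_\sigma(z+h) \le 1+\nu \}$ is a closed disc containing $0$, possibly reduced to a point.
Let $D_z$ be the part of this disc where
$$
m_z(h) := \psi(z) + 2 \langle \Gamma z - g, \Gamma h \rangle + \la_2 \langle A_\sigma h,h \rangle \ge \rho .
$$
Note that $m_z(h) \le \psi(z+h)$ for $h \in H$, and that $0 \in D_z$ when $\psi(z) \ge \rho$.

The function $h \mapsto m_z(h) + \la_2(1+\nu - q_\sigma(z+h))$ is affine and is at least $\rho$ at $0$.
It is therefore at least $\rho$ at some point of the boundary circle, where it agrees with $m_z$.
Hence $D_z \ne \emptyset$.
Moreover, $D_z$ is obtained from a closed disc by removing an open disc, an open half-plane, or nothing.
It is thus connected: each of its points can be moved away from the removed set until it reaches the boundary circle, and what remains of this circle is connected.

Consequently, the compact set $\{ (z,h) : z \in Z, h \in D_z \}$ is connected.
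Its image under $(z,h) \mapsto z+h$ is the required set.
\end{proof}

\subsection{The two sides of an ellipsoid}

We now fix a level $\rho$ and consider
$$
X_\sigma := \{ f \in E_\sigma : \psi(f) \ge \rho \},
\qquad
J_\sigma := \{ \mu \in I_\sigma : \varphi_\sigma(\mu) < \rho \}.
$$
We call $\sigma$ \emph{split} if the interval $J_\sigma$ is nonempty, i.e., if $I_\sigma \ne \emptyset$ and $\pass(\sigma) < \rho$.
In this case, \eqref{Key} shows that $x_1(f) \ne \xi(\mu)$ for all $f \in X_\sigma$ and $\mu \in J_\sigma$.
Therefore, the sign
$$
\side_\sigma(f) := \sgn \big( x_1(f) - \xi(\mu) \big) \in \{-1,+1\}, \qquad f \in X_\sigma,
$$
does not depend on $\mu \in J_\sigma$.
The condition $\mu \in J_\sigma$ is open in $(\sigma,\mu)$, so the split parameters form an open set.
On any interval where $I_\sigma \ne \emptyset$, the eigenvalue $\la_1$ is simple, and we always choose $h_1$ continuously.
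On an interval of split parameters, $\side_\sigma(f)$ is then a continuous function of $(\sigma,f)$.

\begin{lem}\label{LemSplit}
If $f$ and $f'$ lie in different connected components of $X_\sigma$, then $\sigma$ is split and $\side_\sigma(f) \ne \side_\sigma(f')$.
\end{lem}

\begin{proof}
Assume that $x_1(f) \le x_1(f')$.
The function $L := \psi + \la_2(1-q_\sigma)$ is concave on each hyperplane $\{x_1 = s\}$.
Hence the compact set
$$
Z := \{ z \in E_\sigma : L(z) \ge \rho, \; x_1(f) \le x_1(z) \le x_1(f') \},
$$
which contains $f$ and $f'$, has convex sections by these hyperplanes.
By Lemma~\ref{LemConn}, it is not connected, so one of the sections is empty.
In other words, there is $s_0 \in (x_1(f),x_1(f'))$ such that $L < \rho$ on $E_\sigma \cap \{x_1 = s_0\}$.
Since $|s_0| < r$, Slater's condition holds on this hyperplane.
Convex duality then provides $\mu \ge \la_2$ with $\sup_{x_1 = s_0} [\psi + \mu(1-q_\sigma)] < \rho$.
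As $1 - q_\sigma \le 1$, we may increase $\mu$ slightly to ensure that $\mu > \la_2$ and $\mu \ne \la_1$.

By \eqref{Square} and \eqref{Key}, the parabola $s \mapsto \varphi_\sigma(\mu) + (\la_1-\mu)(s - \xi(\mu))^2$ is below $\rho$ at $s_0$, while it is at least $\rho$ at $x_1(f)$ and at $x_1(f')$.
This forces
$$
\mu < \la_1, \qquad \varphi_\sigma(\mu) < \rho, \qquad x_1(f) < \xi(\mu) < x_1(f').
$$
Let $[\mu,\mu_*)$ be the largest such subinterval of $(\la_2,\la_1)$ on which $\varphi_\sigma < \rho$.
On it, \eqref{Key} prevents $\xi$ from taking the values $x_1(f)$ and $x_1(f')$, so $\xi$ stays strictly between them.
It remains to show that $[\mu,\mu_*)$ meets $I_\sigma$.
If not, $\varphi_\sigma$ is nonincreasing there, so $\mu_* = \la_1$, and the boundedness of $\xi$ gives $b_1 = 0$.
Letting the multiplier increase to $\la_1$ in \eqref{Key} then yields $\psi(f) \le \varphi_\sigma(\mu) < \rho$, a contradiction.
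\end{proof}

\begin{lem}\label{LemSide}
Suppose that $\sigma$ is split and that $X_\sigma \ne \emptyset$.
If $\lo(\sigma) \ge \rho$, then $\side_\sigma$ takes both values.
If $\lo(\sigma) < \rho$, then $b_1 \ne 0$ and $\side_\sigma = \sgn(b_1)$ on $X_\sigma$.
\end{lem}

\begin{proof}
Suppose first that $b_1 = 0$.
Then $\xi = 0$, and the reflection $x_1 \mapsto -x_1$ preserves $X_\sigma$ and exchanges the sides.
Besides, $\varphi_\sigma'$ is nondecreasing, so $\sup I_\sigma = \la_1$.
Letting $\mu$ increase to $\la_1$ in \eqref{Key} gives $\lo(\sigma) \ge \rho$, which settles this case.

Otherwise, up to changing the sign of $h_1$, we have $b_1 > 0$.
On $(\la_2,\la_1)$, the function $\xi$ is then negative and decreases to $-\infty$.
Moreover, $\mu_* := \sup I_\sigma$ satisfies $\mu_* < \la_1$, $\varphi_\sigma'(\mu_*) = 0$, and $\varphi_\sigma(\mu_*) = \lo(\sigma)$.
Fix $\mu \in J_\sigma$.

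The point with coordinates $b_i/(\mu_* - \la_i)$ satisfies $q_\sigma = 1$, hence $\psi = \lo(\sigma)$ by \eqref{Square}.
If $\lo(\sigma) \ge \rho$, it belongs to $X_\sigma$, and its side is $-1$ because $\xi(\mu_*) < \xi(\mu)$.
Its reflection has a larger value of $\psi$ and has side $+1$.

Conversely, if some $f \in X_\sigma$ has side $-1$, then $x_1(f) = \xi(\mu')$ for some $\mu' \in (\mu,\la_1)$.
Since $\varphi_\sigma$ increases on $[\mu,\mu_*]$ and does not increase on $[\mu_*,\la_1)$, \eqref{Key} gives $\rho \le \psi(f) \le \varphi_\sigma(\mu') \le \lo(\sigma)$.
\end{proof}

\section{Optimal Completion for Arbitrary Hyperellipsoids}\label{SecGen}

\subsection{Summary of known results}

\paragraph{Fixed worst-case errors.}
In our notation, the S-procedure bound reads $\lwce_y(g)^2 \le \inf_\sigma \hi(\sigma)$.
Evaluating the left-hand side is an instance of the Celis--Dennis--Tapia problem, whose duality gap was characterized by \citet{AZ}.
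\citet{Yuan} showed that, at a solution, the Hessian of the Lagrangian can be taken with at most one eigenvalue of the wrong sign, and \citet{LY} search numerically among such multipliers.
Polynomial-time algorithms were given by \citet{Bie} and by \citet{SNTI}, the latter by enumerating the critical points.
In a different language, \citet{AL} relate the solution set of quadratic inequalities to the topology of sets of multipliers.
For three quadratic forms without common nontrivial zero, infeasibility is certified by a definite combination or by a noncontractible loop of combinations with at most one nonpositive eigenvalue, see \citep[Proposition~3.4]{BD}.
This alternative is the closest precedent we know for Theorem~\ref{ThmMain}, which gives the optimal value itself in terms of scalar functions of $\sigma$.
None of these results is used below, but the idea of covering the range of $\sigma$ by two closed sets comes from \citep{Yuan}.

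\paragraph{Minimized worst-case errors.}
\citet{BE} minimized the S-procedure bound over $g$ and obtained a regularizer, which is the true center over the complex numbers.
Over the reals, exactness under \eqref{Four} was established in \citep{FL23,FL24}, and \citet{FS} reduced the choice of the parameter to a sextic equation.
\citet{FH} showed that the relaxation is exact precisely when an orthogonality condition holds.
All these determinations of $g^\sharp$ concern instances where the relaxation loses nothing.
For the other instances, \citet{CXGY} showed that the Chebyshev center of an intersection of two ellipsoids can be computed in time polynomial in $N$.
For tensors, however, $N = n_1 \cdots n_d$ is too large even for one semidefinite program.

\subsection{The exact formula}

We call an interval $[\sigma',\sigma''] \subseteq (0,1)$ \emph{admissible} if $I_\sigma \ne \emptyset$ for all $\sigma \in [\sigma',\sigma'']$ and if $b_1(\sigma') \, b_1(\sigma'') < 0$.
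Recall that $h_1$ is chosen continuously on such an interval.
Informally, the two summits trade places between $\sigma'$ and $\sigma''$.
An infimum over the empty set is $+\infty$.

\begin{thm}\label{ThmMain}
For arbitrary linear maps $\Gamma$, $T$, $U$, $\La$ as in the introduction, for any $y$ with $K \ne \emptyset$, and for any $g \in G$, one has
\begin{equation}\label{Main}
\lwce_y(g)^2 = \min \bigg\{ \inf_{\sigma \in (0,1)} \hi(\sigma), \
\inf_{\substack{[\sigma',\sigma''] \\ \text{admissible}}}
\max \Big\{ \lo(\sigma'), \, \lo(\sigma''), \sup_{\sigma \in [\sigma',\sigma'']} \pass(\sigma) \Big\} \bigg\}.
\end{equation}
In particular, the right-hand side is a strongly convex function of $g$, and the locally optimal recovery map sends $y$ to its unique minimizer.
\end{thm}

\begin{proof}
We start with the inequality `$\le$'.
Since $K \subseteq E_\sigma$, we have $\lwce_y(g)^2 \le \hi(\sigma)$ for all $\sigma$.
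Next, let $[\sigma',\sigma'']$ be admissible, and suppose that $\rho := \psi(f)$ exceeds the inner maximum in \eqref{Main} for some $f \in K$.
At this level, every $\sigma \in [\sigma',\sigma'']$ is split and $f \in X_\sigma$.
By continuity, $\side_\sigma(f)$ does not depend on $\sigma$.
By Lemma~\ref{LemSide}, it equals $\sgn(b_1(\sigma))$ at both endpoints.
This contradicts admissibility.

For the inequality `$\ge$', it is enough to consider a level $\rho$ with
$$
\lwce_y(g)^2 < \rho < \inf_\sigma \hi(\sigma)
$$
and to exhibit an admissible interval whose inner maximum is at most $\rho$.
At such a level, every $X_\sigma$ is nonempty and disjoint from $K$.
The function
$$
\chi := q_0 - q_1
$$
does not vanish on $X_\sigma$, because a point of $E_\sigma$ with $q_0 = q_1$ belongs to $K$.

Let $\Sigma_+$, resp.\ $\Sigma_-$, be the set of $\sigma \in (0,1)$ such that $\chi$ takes a positive, resp.\ negative, value on $X_\sigma$.
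These two sets cover $(0,1)$.
They are closed in $(0,1)$, since the $E_\sigma$ are locally uniformly bounded and $\chi$ does not vanish on any $X_\sigma$.
In view of $q_\sigma = q_0 - \sigma \chi$, the set $\Sigma_+$ is stable under increasing $\sigma$, and $\Sigma_-$ is stable under decreasing $\sigma$.
If $\Sigma_+$ were all of $(0,1)$, there would be $\sigma_k \to 0$ and $f_k \in X_{\sigma_k}$ with
$$
q_1(f_k) < q_0(f_k) \le \frac{1}{1-\sigma_k}.
$$
A cluster point of this bounded sequence would lie in $K$ and satisfy $\psi \ge \rho$, which is impossible.
Likewise, $\Sigma_- \ne (0,1)$.
We deduce that
\begin{equation}\label{Overlap}
\Sigma_+ = [\alpha,1) \quad \mbox{and} \quad \Sigma_- = (0,\beta]
\qquad \mbox{for some } 0 < \alpha \le \beta < 1.
\end{equation}

For $\sigma \in [\alpha,\beta]$, the function $\chi$ takes both signs on $X_\sigma$, and points with opposite signs lie in different components.
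By Lemma~\ref{LemSplit}, $\sigma$ is split and any two such points have opposite sides.
Thus, for these $\sigma$, the product
$$
\omega(\sigma,f) := \side_\sigma(f) \, \sgn(\chi(f))
$$
does not depend on $f \in X_\sigma$.

Choose a compact interval $\Sigma$ of split parameters containing $[\alpha,\beta]$ in its interior.
The function $\omega$ is continuous on the compact set $\{ (\sigma,f) : \sigma \in \Sigma, f \in X_\sigma \}$.
Therefore, the set of $\sigma \in \Sigma$ for which $\omega(\sigma,\cdot)$ takes the value $+1$ is closed, and so is the analogous set for $-1$.
Each point of $[\alpha,\beta]$ lies in exactly one of them, so one of them misses $[\alpha,\beta]$.
Up to changing the sign of $h_1$, it is the second one.
Being closed, it also misses some $[\sigma',\sigma''] \subseteq \Sigma$ with $\sigma' < \alpha$ and $\sigma'' > \beta$.

By \eqref{Overlap}, we have $\chi < 0$ on $X_{\sigma'}$ and $\chi > 0$ on $X_{\sigma''}$.
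Since $\omega = +1$ there, $\side_{\sigma'}$ is identically $-1$ and $\side_{\sigma''}$ is identically $+1$.
Lemma~\ref{LemSide} now gives
$$
\lo(\sigma') < \rho, \qquad \lo(\sigma'') < \rho, \qquad b_1(\sigma') < 0 < b_1(\sigma'').
$$
Finally, $I_\sigma \ne \emptyset$ and $\pass(\sigma) < \rho$ on $[\sigma',\sigma'']$, because all these parameters are split.
The interval $[\sigma',\sigma'']$ is therefore as required.
\end{proof}

\subsection{Tensor computations}

In the tensor setting, operators are only available through their actions.
For instance, any weighted sum of ANOVA projectors is applied with two fast Fourier transforms \citep[Theorem~4]{FS}.
We therefore build $g^\sharp$ from two kinds of subproblems that suit iterative solvers.
An \emph{eigenproblem} is the computation of $(\la_1,h_1)$ and $(\la_2,h_2)$ for one $\sigma$.
A \emph{single-ellipsoid problem} is the maximization of a quadratic function over one $E_\sigma$, which itself reduces to an extremal generalized eigenvalue problem \citep{AINT}.
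The outer loop below is a variant of the iteration of \citet{BC}, and the inner step rests on Lemma~\ref{LemConn}.

\begin{thm}\label{ThmAlgo}
Let $f^\circ \in F$ be given with $q_0(f^\circ), q_1(f^\circ) \le 1-\kappa$ for some $\kappa > 0$.
Let $\iota \in (0,1/2]$ and $C := 1/(\kappa\iota)$.
One can construct $\widehat{g} \in G$ with
$$
\lwce_y(\widehat{g})^2 \le (1+4\iota) R^2,
\qquad \mbox{hence} \qquad
\|\widehat{g} - g^\sharp\|^2 \le 4 \iota R^2,
$$
by solving $O(C \ln C)$ eigenproblems, $O(C^3 \ln C)$ single-ellipsoid problems, and $O(1/\iota)$ quadratic problems in at most three variables.
The implied constants are absolute.
\end{thm}

\begin{proof}
\emph{Grids.}
Let $\nu := \kappa\iota/8$ and define $\sigma_j$ by $\sigma_j/(1-\sigma_j) = \nu(1+\nu)^j$.
Let $J = O(C \ln C)$ be the first index for which this ratio is at least $1/\nu$.
Since $q_0,q_1 \ge 0$, we have
\begin{equation}\label{Grid}
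q_{\sigma_j} \le (1+\nu) q_{\sigma_{j-1}},
\qquad q_0 \le 1+\nu \mbox{ on } E_{\sigma_0},
\qquad q_1 \le 1+\nu \mbox{ on } E_{\sigma_J}.
\end{equation}
For $0 \le j \le J+1$, let $\ell_j(h) := \langle \Gamma h_1(\sigma_j), \Gamma h \rangle / \sqrt{\la_1(\sigma_j)}$.
Expanding $h$ on the eigenvectors shows that
\begin{equation}\label{Defl}
0 \le \|\Gamma h\|^2 - \ell_j(h)^2 \le \la_2(\sigma_j) \langle A_{\sigma_j} h,h \rangle .
\end{equation}
Let $B := \sqrt{\la_1(1/2)}$.
As $K \subseteq E_{1/2}$, we have $|\ell_j(f) - \ell_j(f^{1/2})| \le B$ on $K$.
With $n := \lceil 8/(\kappa\sqrt{\iota}) \rceil$, we can thus choose a set $S_j$ of $n$ reals such that every value of $\ell_j$ on $K$ is within $B/n$ of $S_j$.
The vector $h := h_1(1/2)$ satisfies $\|Th\|, \|U\La h\| \le \sqrt{2}$, so $f^\circ \pm \kappa h/\sqrt{8} \in K$.
This gives $B^2 \le 8R^2/\kappa^2$, and in turn $2B^2/n^2 \le \iota R^2/4$.

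\emph{An almost farthest point.}
Given $g$, we construct $\widetilde{f} \in K$ with $\psi(\widetilde{f}) \ge (1-\iota)\lwce_y(g)^2$.
For $0 \le j \le J$ and $(s,s') \in S_j \times S_{j+1}$, compute a maximizer $p_j(s,s')$ of
$$
\psi - (\ell_j - s)^2 - (\ell_{j+1} - s')^2 \qquad \mbox{over } E_{\sigma_j}.
$$
Consider the pairs $(p,p') = (p_{j-1}(s,s'), p_j(s',s''))$ with $1 \le j \le J$.
The score of a pair is the smaller of the two associated maximal values.
With $\chi = q_0 - q_1$, we retain a pair if
$$
\mbox{(a) } j = 1 \mbox{ and } \chi(p) \ge 0,
\quad \mbox{or (b) } j = J \mbox{ and } \chi(p') \le 0,
\quad \mbox{or (c) } \chi(p) \le 0 \le \chi(p').
$$
Some retained pair has score at least $\rho := (1-\iota/4)\lwce_y(g)^2$.
Indeed, let $f^*$ maximize $\psi$ over $K$ and let $s_j \in S_j$ be closest to $\ell_j(f^*)$.
Comparing with $f^*$ shows that every point of the chain $p_j(s_j,s_{j+1})$, $0 \le j \le J$, has value at least $\rho$.
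One consecutive pair of this chain satisfies (a), (b), or (c).

Select the retained pair with the highest score.
We claim that the affine space
$$
p + \spa\{ p'-p, h_1(\sigma_j), h_2(\sigma_j) \}
$$
contains a point with $q_0,q_1 \le 1+\nu$ and $\psi \ge \rho$.
In cases (a) and (b), \eqref{Grid} shows that $p$, resp.\ $p'$, is such a point.
In case (c), \eqref{Grid} gives $q_{\sigma_j} \le 1+\nu$ on the segment $[p,p']$.
The function
$$
\psi - (\ell_j - s')^2 + \la_2(\sigma_j)(1+\nu - q_{\sigma_j})
$$
is concave by \eqref{Defl} and is at least $\rho$ at $p$ and $p'$, so Lemma~\ref{LemConn} applies to $Z = [p,p']$.
On the connected set it provides, $\chi$ vanishes somewhere, and there $q_0 = q_1 = q_{\sigma_j} \le 1+\nu$.
This proves the claim.

Now let $f$ maximize $\psi$ on this affine space subject to $q_0,q_1 \le 1+\nu$.
By convexity, the point $\widetilde{f} := (\kappa f + \nu f^\circ)/(\kappa+\nu)$ belongs to $K$.
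From $f - \widetilde{f} = (\nu/\kappa)(\widetilde{f} - f^\circ)$, we get $\|\Gamma f - \Gamma \widetilde{f}\| \le (\iota/4)\lwce_y(g)$.
Hence $\|\Gamma\widetilde{f} - g\| \ge (1-\iota/2)\lwce_y(g)$, which is enough.

\emph{The outer loop.}
Start from $g_1 := \Gamma f^\circ$.
Given $g_t$, let $z_t := \Gamma\widetilde{f}$ come from the previous step with $g = g_t$, and set $g_{t+1} := (t g_t + 2z_t)/(t+2)$.
Each $g_t$ is the mean of a probability distribution on $\Gamma(K)$, whose variance $v_t$ is at most $R^2$.
We have $v_1 = 0$ and
$$
(t+1)(t+2)v_{t+1} - t(t+1)v_t = \frac{2t(t+1)}{t+2}\|z_t - g_t\|^2 \ge 2(t-1)\|z_t - g_t\|^2 .
$$
Summing for $t$ up to $M := 1 + \lceil 5/\iota \rceil$ yields
$$
\min_{t \le M} \|z_t - g_t\|^2 \le \frac{(M+1)(M+2)}{M(M-1)} R^2 \le (1+\iota)R^2 .
$$
The iterate $\widehat{g}$ achieving this minimum satisfies $\lwce_y(\widehat{g})^2 \le R^2(1+\iota)/(1-\iota) \le (1+4\iota)R^2$, and \eqref{Strong} bounds its distance to $g^\sharp$.
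Besides the regularizer $f^{1/2}$, we have used $J+3$ eigenproblems, $M(J+1)n^2$ single-ellipsoid problems, and $M$ problems in at most three variables.
\end{proof}

\begin{rk}
The dependence on $\kappa$ can be removed, because the proof only requires $q_0$ and $q_1$ to be nonnegative quadratic functions with a strictly convex sum.
Take for $f^\circ$ the maximizer of $(1-q_0)(1-q_1)$ over $K$.
By stationarity, the functions $u_i := (q_i - 1)/(1-q_i(f^\circ))$ have the form $u_i(f^\circ + h) = a_i(h) + (-1)^i w(h) - 1$, where $a_i \ge 0$ is a quadratic form and $w$ is linear.
In particular, $|w| \le 1$ on $K - f^\circ$.
Define
$$
q_i'(f^\circ + h) := 1 + \frac{u_i(f^\circ + h) + \iota(w(h)^2 - 1)}{1 + \iota + 1/(4\iota)}.
$$
Then $q_i' \ge 0$, $q_i'(f^\circ) \le 1-\iota$, and $K \subseteq \{q_0' \le 1, q_1' \le 1\} \subseteq f^\circ + (1+\iota)(K - f^\circ)$.
Applying the theorem to $q_0'$ and $q_1'$ gives $\lwce_y(\widehat{g})^2 \le (1+4\iota)(1+\iota)^2R^2$ with $C = 1/\iota^2$.
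In both versions, we count exactly solved subproblems.
The cost of each one still depends on $N$ and on the operators.
\end{rk}

\section{Optimal Completion from a Single Eigenvector}\label{SecOne}

An attractive feature of the theorem of \citet{FS} is that it calls for only one eigenvalue computation.
We now identify a condition under which this feature persists, even when the S-procedure is not exact.

\subsection{An exact convex program}

The condition is that one linear functional $\ell$ fulfills the upper bound of \eqref{Defl} for all parameters, i.e.,
\begin{equation}\label{OneDir}
\|\Gamma h\|^2 - \ell(h)^2 \le \la_2(\sigma) \langle A_\sigma h,h \rangle
\qquad \mbox{for all } h \in F \mbox{ and } \sigma \in (0,1).
\end{equation}
It holds when $\Gamma = \Id$ and one of $T^*T$ and $\La^*U^*U\La$ is a multiple of the identity, the other being arbitrary.
Indeed, the $A_\sigma$ then share a unit eigenvector $v$ for their smallest eigenvalue, and one takes $\ell = \langle v,\cdot\rangle$.
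Proposition~\ref{PropProj} below verifies it for the completion problem.
For $s \in \bR$, we set
$$
\Phi_s(g) := \inf_{a_0,a_1 \ge 0} \ \sup_{f \in F} \Big[ \|\Gamma f - g\|^2 - (\ell(f)-s)^2 + a_0(1-q_0(f)) + a_1(1-q_1(f)) \Big].
$$
By a Schur complement, requiring this supremum to be at most $t$ is one linear matrix inequality in $(g,a_0,a_1,t)$.

\begin{thm}\label{ThmOne}
If \eqref{OneDir} holds, then
$$
\lwce_y(g)^2 = \max_{s \in \bR} \Phi_s(g) \qquad \mbox{for all } g \in G.
$$
Moreover, if every value of $\ell$ on $K$ is within $\Delta$ of a finite set $S$, then a minimizer $\widehat{g}$ of $\max_{s \in S}\Phi_s$ satisfies $\lwce_y(\widehat{g})^2 \le R^2 + \Delta^2$.
\end{thm}

\begin{proof}
Write $\psi_s := \psi - (\ell - s)^2$.
Since $\Phi_s(g) \ge \psi_s(f)$ for all $f \in K$, both assertions will follow from the inequality $\Phi_s(g) \le \lwce_y(g)^2$.
Suppose on the contrary that $\lwce_y(g)^2 < \rho < \Phi_s(g)$ for some $s$ and $\rho$.
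By the S-lemma, the set $X_\sigma' := \{ f \in E_\sigma : \psi_s(f) \ge \rho \} \subseteq X_\sigma$ is nonempty for every $\sigma$.
The argument leading to \eqref{Overlap} applies to the $X_\sigma'$ without change.
It provides $\sigma$ and $f,f' \in X_\sigma'$ with $\chi(f) < 0 < \chi(f')$.
By \eqref{OneDir}, the function $\psi_s + \la_2(1-q_\sigma)$ is concave, so it is at least $\rho$ on $[f,f']$.
Lemma~\ref{LemConn} then connects $f$ and $f'$ within $X_\sigma$.
This is impossible, since $\chi$ does not vanish on $X_\sigma$.
\end{proof}

When $\Gamma = \Id$ and $\|\ell\| = 1$, the interval $\ell(K)$ has length at most $2R$.
A single semidefinite program with $n$ matrix constraints then achieves $\lwce_y(\widehat{g})^2 \le (1+1/n^2)R^2$.

\subsection{Approximability sets}

We return to $T = \eps^{-1}P$ with $P := P_{V^\perp}$, to $U = \eta^{-1}\Id$, and to $\La\La^* = \Id$.
We allow any quantity of interest such that
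\begin{equation}\label{Weights}
\Gamma^*\Gamma = \Id - \theta_1 P - \theta_2 \La^*\La \qquad \mbox{for some } \theta_1,\theta_2 \in [0,1].
\end{equation}
This includes the full tensor, its unobserved entries ($\theta_1 = 0$, $\theta_2 = 1$), its low-order ANOVA part ($\theta_1 = 1$, $\theta_2 = 0$), and weighted mixtures of these.
Let $v$ be a unit vector of $V$ minimizing $\|\La v\|$, and set
$$
c := \|\La v\|^2, \qquad \gamma := \sqrt{1-c}, \qquad w := (v - \La^*\La v)/\gamma, \qquad Y := \spa\{v,w\}.
$$
Here $c > 0$, and we assume that $V \ne \{0\}$ and $c < 1$.
This is automatic for incomplete tensors: $V$ contains the constants, so $c \le m/N$.
The next lemma is a standard computation with principal angles, a tool already used in this context by \citet{BCDDPW}.

\begin{lem}\label{LemAngle}
The plane $Y$ is invariant under $P$ and $\La^*\La$, and $P = \Id - vv^*$ on $Y$.
For all $h \in F$,
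$$
c\|h\|^2 \le \|Ph\|^2 + \|\La h\|^2 + 2\gamma\|Ph\|\|\La h\|.
$$
For any prescribed values of $\|Ph\|$ and $\|\La h\|$, equality is achieved by some $h \in Y$.
\end{lem}

\begin{proof}
Let $W := \ker(\La)$, which contains the unit vector $w$.
The minimality of $v$ gives $P_V\La^*\La v = cv$.
Hence $Pv = 0$, $Pw = w - \gamma v$, $\La^*\La v = v - \gamma w$, $\La w = 0$, and $\langle v,w \rangle = \gamma$, which yields the first statement.
For $a,b \ge 0$, the vector $h = (aw+bv)/\sqrt{c}$ has $\|Ph\| = a$ and $\|\La h\| = b$, and it achieves equality.

For $v' \in V$, we have $\|\La v'\|^2 \ge c\|v'\|^2$, i.e., $\|P_W v'\| \le \gamma\|v'\|$.
Thus, for $w' \in W$, we get $|\langle v',w' \rangle| \le \gamma\|v'\|\|w'\|$, and in turn $\|Pw'\|^2 \ge c\|w'\|^2$.
Writing $h = z + v' + w'$ with $z \perp V+W$, we obtain
$$
\|Ph\|^2 \ge \|z\|^2 + c\|w'\|^2, \qquad \|\La h\|^2 \ge \|z\|^2 + c\|v'\|^2 .
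$$
The inequality now follows from $\|h\|^2 \le \|z\|^2 + \|v'\|^2 + \|w'\|^2 + 2\gamma\|v'\|\|w'\|$.
\end{proof}

\begin{prop}\label{PropProj}
Under \eqref{Weights}, if $\dim\ker(\La) \ge 2$, then \eqref{OneDir} holds with $\ell = \langle v,\cdot \rangle$.
\end{prop}

\begin{proof}
The operator $D := \la_2A_\sigma - \Gamma^*\Gamma$ has at most one negative eigenvalue, and it has the form $\alpha P + \beta\La^*\La - \Id$ with $\alpha,\beta \ge 0$.
We must show that $D + vv^* \succeq 0$, which can be checked separately on $Y$ and on $Y^\perp$.
We have $\alpha \ge 1$, or else $D$ would be negative definite on $\ker(\La)$.
Hence $D + vv^* = (\alpha-1)P + \beta\La^*\La \succeq 0$ on $Y$.
If $\langle Dh,h \rangle < 0$ for some $h \in Y^\perp$, Lemma~\ref{LemAngle} provides $h' \in Y$ with $\|Ph'\| = \|Ph\|$, $\|\La h'\| = \|\La h\|$, and $\|h'\| \ge \|h\|$.
Then $D$ is negative definite on the plane $\spa\{h,h'\}$, a contradiction.
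\end{proof}

Because Theorem~\ref{ThmOne} holds at every $g$, and not only at the center, it also covers tensors whose dominant ANOVA terms are unknown.
The model set is then a finite union of sets $\{ f : \mathrm{dist}(f,V^{(i)}) \le \eps_i \}$.
After discarding those that are inconsistent with $y$, the squared local worst-case error equals $\max_i \max_s \Phi^{(i)}_s(g)$.
The Chebyshev center therefore solves a convex program that requires one eigenvector per space $V^{(i)}$.
For $\Gamma = \Id$, using $n$ matrix constraints per space again gives the factor $1 + 1/n^2$.

For a single space, the center is explicit.
Let $v_y \in V$ minimize $\|y - \La v_y\|$ and let $\delta$ be this minimum.
We set $c_1 := 1 - \theta_1c$, $c_2 := 1 - \theta_2c$, and
$$
\eps_\tau := \sqrt{\eps^2 - \tau^2\delta^2}, \qquad \eta_\tau := \sqrt{\eta^2 - (1-\tau)^2\delta^2}.
$$

\begin{thm}\label{ThmSextic}
Assume \eqref{Weights} and $\delta < \eps + \eta$.
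There is a unique $\tau \in (0,1)$ with $\tau\delta < \eps$, $(1-\tau)\delta < \eta$, and
\begin{equation}\label{Tau}
\tau \big( c_1 + \gamma \, \eta_\tau/\eps_\tau \big) = (1-\tau)\big( c_2 + \gamma \, \eps_\tau/\eta_\tau \big).
\end{equation}
For this $\tau$, the Chebyshev center and radius are given by
$$
g^\sharp = \Gamma\big( v_y + \tau\La^*(y - \La v_y) \big),
\qquad
R^2 = \frac{c_1\eps_\tau^2 + c_2\eta_\tau^2 + 2\gamma\eps_\tau\eta_\tau}{c}.
$$
\end{thm}

\begin{proof}
The allowed values of $\tau$ form a nonempty open interval, on which the left-hand side of \eqref{Tau} increases and the right-hand side decreases.
Their ratio tends to $0$ at the left end, where $\tau \to 0$ or $\eta_\tau \to 0$.
It tends to $\infty$ at the right end, where $\tau \to 1$ or $\eps_\tau \to 0$.
This gives existence and uniqueness.

Let $\alpha := (c_1 + \gamma\eta_\tau/\eps_\tau)/c$ and $\beta := (c_2 + \gamma\eps_\tau/\eta_\tau)/c$.
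Then $\tau\alpha = (1-\tau)\beta$, and the announced value of $R^2$ is $\alpha\eps_\tau^2 + \beta\eta_\tau^2$.
The vector $z := \La^*(y - \La v_y)$ has norm $\delta$ and is orthogonal to $V + \ker(\La)$.
Hence $f_\tau := v_y + \tau z$ satisfies $Pf_\tau = \tau z$ and $\La^*(y - \La f_\tau) = (1-\tau)z$, so it minimizes $\alpha\|Pf\|^2 + \beta\|y - \La f\|^2$.
For $f_\tau + h \in K$, Lemma~\ref{LemAngle} and the AM--GM inequality therefore give
$$
\|\Gamma h\|^2 \le \alpha\|Ph\|^2 + \beta\|\La h\|^2
\le \alpha(\eps^2 - \tau^2\delta^2) + \beta(\eta^2 - (1-\tau)^2\delta^2)
= \alpha\eps_\tau^2 + \beta\eta_\tau^2 .
$$
Equality holds throughout for the vector $h \in Y$ of Lemma~\ref{LemAngle} with $\|Ph\| = \eps_\tau$ and $\|\La h\| = \eta_\tau$.
As $z \perp Y$, both $f_\tau + h$ and $f_\tau - h$ belong to $K$, so no smaller ball contains $\Gamma(K)$.
\end{proof}

Clearing denominators in \eqref{Tau} and squaring leads to the sextic equation
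$$
\big( \tau c_1 - (1-\tau)c_2 \big)^2 \eps_\tau^2\eta_\tau^2 = (1-c)\big( (1-\tau)\eps_\tau^2 - \tau\eta_\tau^2 \big)^2 .
$$
For $\Gamma = \Id$, i.e., $c_1 = c_2 = 1$, it is a rearrangement of the equation in \citep[Theorem~7]{FS}.

\section{Two Examples}\label{SecEx}

We have not run numerical experiments.
The following examples, both with $F = \bR^2$ and $\La = \Id$, can be checked by hand.
They satisfy all the assumptions \eqref{Four} except the first.

\paragraph{The formula closes the gap.}
Take $T = U = \Id/5$, $y = (6,0)$, and $\Gamma = \mathrm{diag}(\sqrt{2},1)$.
By symmetry, $g^\sharp = \Gamma(3,0)$.
At $g = g^\sharp$, with $t := 6\sigma - 3$, we find $\la_1 = 50$, $\la_2 = 25$, $b_1 = 10t$, and
$$
\varphi_\sigma(\mu) = 2t^2 + \mu \, \frac{16+t^2}{25} + \frac{100t^2}{\mu - 50},
\qquad
\hi(\sigma) = 2\big( \sqrt{16+t^2} + |t| \big)^2 .
$$
The S-procedure bound is thus $32$.
The interval $I_\sigma$ is nonempty exactly when $3t^2 < 16$, and then
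$$
\lo(\sigma) = 2\big( \sqrt{16+t^2} - |t| \big)^2, \qquad \pass(\sigma) = 16 - t^2 .
$$
Every admissible interval contains $t = 0$, and $\lo(\sigma) < 16$ at $t = \pm 2$.
Formula \eqref{Main} therefore gives $R^2 = 16$, a value attained at the points $(3,\pm 4)$ of $K$.
In particular, the term involving the pass cannot be dropped.

\paragraph{The center need not come from a regularizer.}
Take $T = \Id/2$, $U = \Id$, and $y = (2,0)$.
With $e := (12,5)/13$, consider the injective maps $\Gamma_k := ee^* + k^{-1}(\Id - ee^*)$.
The center of $\Gamma_k(K)$ is $\Gamma_kf_k$, where $f_k$ is a convex combination of points of $K$ whose images are farthest from this center.
As $k \to \infty$, the center tends to the midpoint of the segment $ee^*(K)$.
The farthest points can thus only accumulate at the extremizers of $\langle e,\cdot\rangle$ on $K$, namely $2e$ and $y - e$.
It follows that $f_k \to (y+e)/2$.
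All regularizers are multiples of $y$, so $f_k$ is not one of them when $k$ is large.

\end{document}
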